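# Treedepth is the price of approximating graphical models with tree-structured circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for learning probabilistic circuits return a tree, in which no subcircuit is reused. We determine what this restriction costs when the target is a graphical model that only has to be approximated in total variation. For every graph $G$, the worst-case size over an alphabet of size $q$ is $q^{\mathrm{td}(G)-o(1)}$ for trees and $q^{\mathrm{tw}(G)+1-o(1)}$ for general circuits, where td is treedepth and tw is treewidth. On sparse graphs the lower bound for trees is uniform in the dimension. Every nondegenerate Ising model also needs trees of size exponential in its treedepth. Consequently, the $d^{O(\log d)}$ conversion of polynomial-size circuits on $d$ variables into trees is optimal, with no restriction on depth and even when the error tends to one. We also obtain an exponential depth hierarchy for approximation by sum-product networks.

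## 1 Introduction

Probabilistic circuits, or sum-product networks, build a distribution from mixtures and products of distributions on disjoint sets of variables (Darwiche, 2003; Poon and Domingos, 2011). They compute any marginal in time linear in their size, so size decides whether a circuit is usable. Structure learners such as LearnSPN (Gens and Domingos, 2013) split the data and the variables recursively, and the circuits they return are trees. How much is lost by never reusing a subcircuit?

Yin and Zhao (2024) showed that a polynomial-size circuit on $d$ variables has an equivalent tree of size $d^{O(\log d)}$. Their lower bound applies only to shallow trees, and only to trees that reproduce the target exactly. A learner never needs an exact copy, and Leland and Choi (2025) ask more generally whether the size gaps between circuit classes persist once some error is allowed. We settle this question for trees versus general circuits, and for circuits of consecutive depths.

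**Approximating graphical models.** Our targets are Markov random fields on an undirected graph $G$. They include models of sequential, spatial and hierarchical data (Table 1). The approximating circuit is free to ignore $G$. It may use any number of mixture components and partition the variables differently in each.

**Overview.** There is a classical way to turn a Markov random field into a tree circuit: sum over the values of one variable, take the product over the remaining components of the graph, and recurse. With $q$ states per variable, this costs about $q^{\mathrm{td}(G)}$. Our main result is that no tree circuit improves on this exponent, even with total variation error $0.99$.

The proof runs the same recursion against the circuit. We attach a check to each edge of $G$. A product node that separates the ends of an edge will usually fail the check, unless it has already narrowed one end down to a short list of values. We regard that vertex as deleted, and follow the branch with the largest remaining treedepth. This leads to a node at which about $\mathrm{td}(G)$ variables have been narrowed down. Such a node accounts for only about $q^{-\mathrm{td}(G)}$ of the target's mass.

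**Contributions.**

1. (Section 3) We find the exponent for approximation by tree circuits, for every graph and every bound on the depth (Theorems 3.2 and 3.3). For general circuits, the exponent is the treewidth plus one (Theorem 3.3).
2. (Section 3) We show that an exponential dependence on treedepth holds for each nondegenerate Ising model, including those at high temperature (Theorem 3.4).
3. (Section 4) We deduce a tight $d^{\Theta(\log d)}$ gap between trees and general circuits (Corollary 4.3) and an exponential gap between consecutive depths (Corollary 4.4). The first gap persists when the tree has negative weights (Proposition 4.5).

## 2 Related work

A Markov random field on $G$ has exact representations of size

$$O\big(d\,q^{\mathrm{tw}(G)+1}\big)\ \text{ as a circuit},\qquad O\big(d\,q^{\mathrm{td}(G)}\big)\ \text{ as a tree circuit}. \tag{1}$$

The first comes from the junction tree factorization (Lauritzen, 1996; Darwiche, 2003). The second is recursive conditioning (Freuder and Quinn, 1985; Darwiche, 2001). Vandermeulen, Tai and Aragam (2024) use this recursion to bound covering numbers of Markov distributions in terms of "graph resilience", which coincides with treedepth. Our Proposition 3.1 is the same recursion with a bounded number of rounds. What is new here is that approximation improves neither exponent in (1).

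### 2.1 Exact representation

Without error, quasi-polynomial gaps between formulas and circuits are known in algebraic complexity, for both monotone computation (Shamir and Snir, 1980) and multilinear computation (Raz, 2006; Raz and Yehudayoff, 2008). Exact depth hierarchies appear in Martens and Medabalimi (2014) and Chillara et al. (2018).

The closest work is that of Komarath, Pandey and Rahul (2022). They show that treedepth and treewidth determine the monotone formula and circuit complexity of homomorphism polynomials. Bounded-depth versions, with parameters similar to Definition 3.1, are due to Bhargav et al. (2025) and Komarath and Narayanan (2025). Berkholz and Vinall-Smeeth (2023) use random constraints to prove treewidth lower bounds for exact representations of sets of homomorphisms. In all these monotone arguments, everything the circuit produces must be a correct monomial or assignment. An approximating circuit may have full support and put most of its mass on wrong assignments.

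### 2.2 Approximation

De Colnet and Mengel (2020) prove lower bounds for approximate compilation of Boolean functions into deterministic decomposable circuits. Leland and Choi (2025) separate deterministic from general probabilistic circuits under approximation. A recent preprint (arXiv:2612.30968, Corollary 8.3) gives total variation lower bounds for sums of structured terms with complex coefficients. These results concern restrictions other than reuse and depth.

We borrow two standard tools. Our edge checks are random two-source extractors, analyzed through flat sources as in Chor and Goldreich (1988). Writing a formula as a sum of products along its root-to-leaf paths is common in algebraic complexity (see Hrubeš and Yehudayoff, 2011).

## 3 Main Results

### 3.1 Background Definitions and Notation

Let $G=(V,E)$ have $d\ge2$ vertices, and let $X\in[q]^V$. A distribution is *Markov to $G$* if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$. A *pairwise model* on $G$ is proportional to a product of nonnegative functions on the vertices and edges. Pairwise models are Markov to $G$.

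Let $\kappa(G)$ be the least integer $\kappa\ge1$ such that each edge can be assigned to one of its ends, its *owner*, with no vertex owning more than $\kappa$ edges. Forests have $\kappa=1$ and planar graphs have $\kappa\le3$.

A *circuit* is a rooted directed acyclic graph, whose arcs we call *wires*. Each node $g$ represents a distribution on a nonempty set of variables $\mathrm{sc}(g)$, its *scope*. The root has scope $V$.

- A *leaf* $(v,a)$ is the point mass at $X_v=a$.
- A *sum node* is a convex combination of children with a common scope.
- A *product node* is the product of children with disjoint scopes.

Unnormalized nonnegative weights add no power (Peharz et al., 2015). The *size* is the number of wires plus one. The *product depth* is the largest number of product nodes on a directed path. In a *tree circuit*, every node except the root has one parent. Replacing the leaves by arbitrary univariate distributions saves at most a factor $q+1$ in size.

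We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. The affinity $\rho$ is at least $1-\mathrm{TV}$, and $\rho^2\ge e^{-\mathrm{KL}}$ for the Kullback–Leibler divergence in either direction.

### 3.2 Treedepth with a Bounded Number of Rounds

The *treedepth* of a graph with no vertices is $0$. For a disconnected graph it is the maximum over the components, and for a connected graph it is $1+\min_v\mathrm{td}(G-v)$ (Nešetřil and Ossona de Mendez, 2006). To treat all product depths together, we allow the deletions to be made in batches.

**Definition 3.1.** Let $\tau_0(G)=|V|$ if $|V|\le1$, and $\tau_0(G)=\infty$ otherwise. For $\Delta\ge1$, let
$$\tau_\Delta(G)=\min_{S\subseteq V}\Big(|S|+\max_K\tau_{\Delta-1}(K)\Big),$$
where $K$ ranges over the components of $G-S$ and an empty maximum is $0$.

For $\Delta\ge d-1$ we have $\tau_\Delta(G)=\mathrm{td}(G)$ (Lemma 4.1). Every circuit has product depth at most $d-1$ once nodes with a single child are contracted. Thus $\Delta=d$ covers circuits of unrestricted depth in the statements below.

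### 3.3 Circuit Size

We start with the upper bound. The proofs are in the appendices.

**Proposition 3.1.** For every $\Delta\ge1$, each distribution Markov to $G$ is represented exactly by a tree circuit of product depth at most $\Delta$ and size at most $2d\,q^{\tau_\Delta(G)}$.

Our main theorem matches this exponent.

**Theorem 3.2.** Let $q\ge2$ and $\eta=\sqrt{\kappa(G)/\ln q}$. There is a pairwise model $P$ on $G$ with alphabet $[q]$ that has the following property. For every $\Delta\ge1$, with $r=\tau_\Delta(G)$, each tree circuit $Q$ of product depth at most $\Delta$ with $\mathrm{TV}(P,Q)\le1-2^{-r}$ has size at least
$$q^{(1-10\eta)\,r}.$$

The loss $\eta$ does not depend on $d$. For example, one fixed alphabet gives the exponent $0.99\,\mathrm{td}(G)$ on all planar graphs. When the graph is fixed, we lose only logarithmic factors, and we can also treat general circuits.

**Theorem 3.3.** Fix $G$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $q$, some pairwise model $P$ on $G$ has the following property. Each circuit $Q$ with $\mathrm{TV}(P,Q)\le1-\delta$ has size at least
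$$c\,(q/\ln q)^{\mathrm{tw}(G)+1}.$$
If $Q$ is a tree circuit of product depth at most $\Delta$, its size is at least $c\,(q/\ln q)^{\tau_\Delta(G)}$.

These two theorems use specially constructed models. If we give up the sharp constant in the exponent, the conditions commonly assumed for learning Ising models are enough.

**Theorem 3.4.** Let $P(x)\propto\exp\big(\sum_{uv\in E}J_{uv}x_ux_v+\sum_v\theta_vx_v\big)$ on $\{\pm1\}^V$. Suppose that, for some $\alpha,\lambda>0$, we have $|J_{uv}|\ge\alpha$ on every edge and $|\theta_v|+\sum_u|J_{uv}|\le\lambda$ at every vertex. Then each tree circuit $Q$ of product depth at most $\Delta$ has size at least
$$\rho(P,Q)^2\,e^{c(\tau_\Delta(G)-1)},\qquad c=\frac{\alpha^3e^{-8\lambda}}{32\lambda}.$$

For fixed $\alpha$ and $\lambda$, a family of such models therefore has polynomial-size tree circuits of error $1/2$ if and only if its treedepth is $O(\log d)$. Also, the expected log-loss of any tree circuit of size $s$ exceeds the entropy of $P$ by at least $c(\mathrm{td}(G)-1)-\ln s$.

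## 4 Examples

### 4.1 Properties of the Exponent

We need three elementary facts. Part (b) is the one that connects Definition 3.1 to product nodes.

**Lemma 4.1.**

(a) If $G'$ is a subgraph of $G$, then $\tau_\Delta(G')\le\tau_\Delta(G)$.

(b) Let $A_1,\dots,A_j$ partition $V$, and let $S$ contain an end of every edge that joins different parts. Then $\tau_\Delta(G)\le|S|+\max_i\tau_{\Delta-1}(G[A_i\setminus S])$ for $\Delta\ge1$.

(c) $\tau_\Delta(G)\ge\mathrm{td}(G)$, with equality when $\Delta\ge|V|-1$.

### 4.2 Example Circuit Sizes

| Target | Tree circuits | General circuits |
|---|---|---|
| Worst case on a fixed graph, $q\to\infty$ | $q^{\mathrm{td}(G)-o(1)}$ | $q^{\mathrm{tw}(G)+1-o(1)}$ |
| Worst-case Markov chain, $d,q\to\infty$ | $q^{(1\pm o(1))\log_2d}$ | $O(dq^2)$ |
| Ising model on the strip of Corollary 4.3 | $d^{\Theta(\log d)}$ | $O(d^2)$ |

Table 1: Size needed for total variation error $1/2$.

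#### 4.2.1 Sequential Data

A path on $d$ vertices has $\kappa=1$ and treedepth $\lfloor\log_2d\rfloor+1$. Substituting these values into Proposition 3.1 and Theorem 3.2 gives the following.

**Corollary 4.2.** Every Markov chain of length $d$ on $q$ states, possibly time-inhomogeneous, has an exact tree circuit of size at most $2q\,d^{1+\log_2q}$. Some such chain requires size at least $d^{(1-10/\sqrt{\ln q})\log_2q}$ for total variation error $1/2$.

A general circuit is linear in the length. For a tree, the degree of the polynomial grows with the vocabulary.

#### 4.2.2 Spatial Data

A familiar binary model shows that the conversion of Yin and Zhao (2024) is optimal.

**Corollary 4.3.** Fix $\beta\ne0$. Let $P$ be the zero-field Ising model with coupling $\beta$ on the nearest-neighbor grid with $k$ rows and $k2^k$ columns, so that $d=k^22^k$. Then $P$ has an exact circuit of size $O(d^2)$. There is $c=c(\beta)>0$ such that, for large $k$, every tree circuit $Q$ of size at most $d^{c\log d}$ satisfies
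$$\mathrm{TV}(P,Q)\ge1-d^{-c\log d}.$$

#### 4.2.3 Hierarchical Data

Removing a single product layer can cost an exponential factor, even when reuse is allowed.

**Corollary 4.4.** For all $N,\Delta\ge2$, there is a distribution on $d\le2N^\Delta$ four-valued variables that is Markov to a tree and has an exact tree circuit of product depth at most $\Delta$ and size at most $2d\,4^{\Delta+1}$. Every circuit of product depth at most $\Delta-1$ that approximates it within total variation $1/2$ has size at least $2^{(N-9)/(8\Delta)}$.

### 4.3 Comparison to Circuits with Negative Weights

A *signed* circuit may have arbitrary real weights at its sum nodes. The theorems above rely on nonnegativity. The quasi-polynomial gap does not, because the rank argument of Raz (2006) and Raz and Yehudayoff (2008) can be made to tolerate $\ell^1$ error. Aaronson (2004) made a similar adaptation to Euclidean error for quantum states.

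**Proposition 4.5.** For even $d$, let $P$ be uniform on the correctly nested strings of length $d$ with two kinds of brackets. Then $P$ has a circuit of size $O(d^3)$. Every function $F$ computed by a signed tree circuit of size $s$ satisfies $\|P-F\|_1\ge1-s\,d^{-\Omega(\log d)}$.

## 5 Conclusion

Allowing error does not lower the worst-case exponent for compiling a graphical model. Treedepth governs tree circuits and treewidth governs general circuits. Since these are bounds on representation, they apply to every learner that returns such a circuit, however much data it has. Two cases are left open: the sharp exponent for dense graphs over a small alphabet, where Theorem 3.2 is vacuous, and the sharp exponent for signed circuits.

## References

- S. Aaronson. Multilinear formulas and skepticism of quantum computing. STOC, 2004.
- C. Berkholz and H. Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. ICALP, 2023.
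- C. S. Bhargav, S. Chen, R. Curticapean and P. Dwivedi. Monotone bounded-depth complexity of homomorphism polynomials. MFCS, 2025.
- S. Chillara, C. Engels, N. Limaye and S. Srinivasan. A near-optimal depth-hierarchy theorem for small-depth multilinear circuits. FOCS, 2018.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
- A. Darwiche. Recursive conditioning. Artificial Intelligence, 2001.
- A. Darwiche. A differential approach to inference in Bayesian networks. J. ACM, 2003.
- A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. IJCAI, 2020.
- E. Freuder and M. Quinn. Taking advantage of stable sets of variables in constraint satisfaction problems. IJCAI, 1985.
- *Full rank and the cost of ordering set-multilinear branching programs.* arXiv:2612.30968, 2026.
- R. Gens and P. Domingos. Learning the structure of sum-product networks. ICML, 2013.
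- P. Hrubeš and A. Yehudayoff. Homogeneous formulas and symmetric polynomials. Computational Complexity, 2011.
- B. Komarath and R. Narayanan. Monotone bounded depth formula complexity of graph homomorphism polynomials. Preprint, 2025.
- B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. ICALP, 2022.
- S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. NeurIPS, 2025.
- J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
- J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. European J. Combin., 2006.
- R. Peharz, S. Tschiatschek, F. Pernkopf and P. Domingos. On theoretical properties of sum-product networks. AISTATS, 2015.
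- H. Poon and P. Domingos. Sum-product networks: A new deep architecture. UAI, 2011.
- R. Raz. Separation of multilinear circuit and formula size. Theory of Computing, 2006.
- R. Raz and A. Yehudayoff. Balancing syntactically multilinear arithmetic circuits. Computational Complexity, 2008.
- E. Shamir and M. Snir. On the depth complexity of formulas. Mathematical Systems Theory, 1980.
- R. A. Vandermeulen, W. M. Tai and B. Aragam. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685, 2024.
- L. Yin and H. Zhao. On the expressive power of tree-structured probabilistic circuits. NeurIPS, 2024.

## A Proofs on Circuit Size

To sample from a circuit, let each sum node independently select a child according to its weights. Starting from the root, visit the selected child of each visited sum node and all children of each visited product node. The visited nodes and wires form the *parse tree*. It has one leaf for each variable, and these leaves give the sample $X\sim Q$. We write $\Pr$ for probabilities in this experiment.

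Deleting a visited node $g$ splits the parse tree into *sides*: one for each visited child of $g$, and one for the rest. If $g$ is not a leaf, the side containing the leaf of a variable is determined by the scopes.

### A.1 Preliminary Technical Results

**Lemma A.1.** Given that $g$ is visited, its sides are mutually independent.

*Proof.* Whether $g$ is visited depends only on selections at its proper ancestors. When $g$ is visited, each node of the outer side is either a proper ancestor of $g$ or has scope disjoint from $\mathrm{sc}(g)$. So that side uses no selection made at $g$ or below it. The other sides use only such selections. Different children of a product node have disjoint scopes, and hence no common descendants. ∎

For integers $m,b\ge2$, put $L=\lceil7b\ln(mb)\rceil$. We assume throughout that $L\le m$. A value of a random variable is *heavy* if its probability exceeds $1/L$, and *light* otherwise. There are fewer than $L$ heavy values.

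**Lemma A.2.** There is a function $h:[m]^2\to[b]$ such that, whenever $U\in[m]$ is independent of $(U',Z)\in[m]\times[b]$,
$$\Pr\big(U\text{ and }U'\text{ take light values and }h(U,U')=Z\big)\le2/b.$$

*Proof.* Choose $h$ uniformly at random. Fix sets $A,B\subseteq[m]$ of size $L$ and a map $z:B\to[b]$. The number of pairs $(a,a')\in A\times B$ with $h(a,a')=z(a')$ is binomial with mean $L^2/b$. It exceeds $2L^2/b$ with probability at most $e^{-L^2/(3b)}$. There are at most $(mb)^{2L}<e^{L^2/(3b)}$ triples $(A,B,z)$. Hence some $h$ has at most $2L^2/b$ such pairs for every triple.

Let $\nu,\nu'$ be the laws of $U,U'$ restricted to light values. Replacing $Z$ by the best value $z(a')$ for each $a'$ bounds the probability in question by
$$\sum_{a,a'}\nu(a)\,\nu'(a')\,\mathbf 1\{h(a,a')=z(a')\}.$$
Both measures have entries at most $1/L$ and mass at most $1$. Under these constraints, a linear function with nonnegative coefficients is maximized by a uniform distribution on $L$ points. Applying this to $\nu$ and then to $\nu'$ gives the bound $2/b$. ∎

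**The hard model.** Suppose $mb^{\kappa(G)}\le q$, and let $E_v$ be the set of edges owned by $v$. For each $v$, fix a surjection $[q]\to[m]\times[b]^{E_v}$. It lets us read from any symbol $X_v$ a value $Y_v\in[m]$ and values $Z_e\in[b]$ for $e\in E_v$. The *check* of an edge $e=uv$ owned by $v$ is the condition
$$Z_e=h(Y_u,Y_v).$$
An assignment is *valid* if every check holds.

To define $P$, draw the $Y_v$ independently and uniformly, set the $Z_e$ so that all checks hold, and let $X_v$ be a fixed preimage of the resulting tuple. Then $P$ is uniform on the solutions of a system of vertex and edge constraints, so it is a pairwise model on $G$.

We will bound distances as follows. For any $R\subseteq[q]^V$, comparing $P$ and $Q$ on the valid assignments outside $R$ gives
$$1-\mathrm{TV}(P,Q)\le P(R)+\Pr(X\text{ is valid and }X\notin R). \tag{2}$$

### A.2 Deleting Vertices Along a Tree Circuit

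Fix a tree circuit $Q$ of size $s$ and product depth at most $\Delta$, and let $r=\tau_\Delta(G)$. For a node $g$, let $\Delta(g)$ be $\Delta$ minus the number of product nodes strictly above $g$. Fix an order on the edges of $G$, on the two ends of each edge, and on the children of each node.

An *instruction string* $\sigma\in\{1,2,3\}^r$ defines a walk down the parse tree. The walk starts at the root with an empty set $C$ of *marked* vertices. It halts as soon as $|C|\ge r$.

- At a sum node, move to the selected child.
- At a product node, while some edge has both ends unmarked and in the scopes of different children, *probe* the first such edge $uv$. The $i$-th probe of the walk marks $u$ if $\sigma_i=1$, marks $v$ if $\sigma_i=2$, and marks both if $\sigma_i=3$. When no such edge is left, move to the first child $g'$ that maximizes $\tau_{\Delta(g')}(G[\mathrm{sc}(g')\setminus C])$.
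- At a leaf, mark its variable.

Each probe marks a new vertex, so there are at most $r$ probes.

**Lemma A.3.** The walk halts, and if it reaches a leaf, that leaf's variable was unmarked. For fixed $\sigma$, its history up to a node $g$ is determined by $g$. Each of the events "the $i$-th probe occurs at $g$" and "the walk halts at $g$" is either empty or equal to "$g$ is visited".

*Proof.* On arrival at any node $g$,
$$|C|+\tau_{\Delta(g)}\big(G[\mathrm{sc}(g)\setminus C]\big)\ge r.$$
This holds at the root, and sum nodes change neither term. At a product node, the newly marked vertices meet every remaining edge between different children, so Lemma 4.1(b) preserves the inequality.

On arrival at a leaf we have $|C|<r$. The second term is $1$ if the leaf's variable is unmarked and $0$ otherwise. So the variable is unmarked, and marking it halts the walk.

There is only one path from the root to $g$. The actions of the walk on this path depend only on the path and on $\sigma$. The sum nodes on it all select its next node exactly when $g$ is visited. This proves the remaining claims. ∎

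**Proposition A.4.** For the hard model $P$ and every integer $t\ge0$,
$$1-\mathrm{TV}(P,Q)\le3^r\Big[(2/b)^{t+1}+s\,(L/m)^{r-2t}\Big].$$

*Proof.* Fix $\sigma$. Suppose its $i$-th probe can occur at $g$. Let $uv$ be the probed edge and $C$ the marked set just before the probe. For $y\in[m]^C$, let $\mathcal E(i,g,y)$ be the event that:

- $g$ is visited and $Y_C=y$;
- every edge probed earlier with instruction $3$ passes its check.

The edges in the second condition have both ends in $C$. Given $y$, each of their checks constrains only the owner's symbol. So $\mathcal E(i,g,y)$ adds only conditions on single coordinates to the event that $g$ is visited. By Lemma A.1, $X_u$ and $X_v$ are independent given $\mathcal E(i,g,y)$.

At this probe, we define heavy and light values of $Y_u$ and $Y_v$ by their laws given $\mathcal E(i,g,y)$. If that event has probability zero, we call all values light. These definitions depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{i-1}$.

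Each outcome of the sampling experiment has an *honest string*, built one probe at a time with $y=Y_C$. Choose $1$ if $Y_u$ is heavy. Otherwise choose $2$ if $Y_v$ is heavy, and $3$ if both are light. Fill unused positions with $1$.

**Valid samples rarely use instruction 3 more than $t$ times.** Fix $\sigma$, and suppose its first $t+1$ occurrences of $3$ are at $i_1<\dots<i_{t+1}$. Let $\mathcal F_j$ be the event that the walk for $\sigma$ makes probe $i_j$, both values at that probe are light, and the probed edge passes its check.

Consider the event that $\mathcal F_1,\dots,\mathcal F_{j-1}$ hold and probe $i_j$ is made. It is a disjoint union of events $\mathcal E(i_j,g,y)$, because $g$ and $y$ determine whether the values at probes $i_1,\dots,i_{j-1}$ were light. On each of these events, Lemma A.2 bounds the conditional probability of $\mathcal F_j$ by $2/b$. Therefore $\Pr(\mathcal F_1\cap\dots\cap\mathcal F_{t+1})\le(2/b)^{t+1}$. A union bound over $\sigma$ gives
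$$\Pr(X\text{ is valid and the honest string has more than }t\text{ threes})\le3^r(2/b)^{t+1}. \tag{3}$$

**The other samples lie in a small set.** Fix $\sigma$ with at most $t$ threes, and a node $g$ at which its walk can halt. By Lemma A.3, these determine the sequence of marked vertices. Let $R(\sigma,g)$ be the set of assignments such that:

- each vertex marked by instruction $1$ or $2$ has a heavy $Y$-value at its probe;
- if $g$ is a leaf $(v,a)$, then $Y_v$ is the value read from $a$.

At least $r-2t$ distinct vertices are constrained. Each has its $Y$-value confined to a list of at most $L$ values, and the list depends only on the $Y$-values of vertices marked earlier. Under $P$, the $Y_v$ are independent and uniform, so $P(R(\sigma,g))\le(L/m)^{r-2t}$.

Let $R$ be the union of these at most $3^rs$ sets. If the honest string has at most $t$ threes, then $X\in R$. Combining (2) and (3) completes the proof. ∎

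The same walk gives a decomposition that applies to any target.

**Lemma A.5.** Let $P$ be any distribution on $[q]^V$. Suppose $\rho(P,\mu_A\otimes\mu_B)^2\le\gamma$ for all distributions $\mu_A,\mu_B$, whenever $(A,B)$ is a partition of $V$ crossed by a matching of at least $(r-1)/4$ edges. Then $\rho(P,Q)^2\le s\gamma$.

*Proof.* Use $\sigma=(3,\dots,3)$ and condition on the halting node. This writes $Q=\sum_gw_gQ_g$ with at most $s$ terms. By Lemma A.3, $Q_g$ is the law of $X$ given that $g$ is visited.

The distribution $Q_g$ is a product over blocks. The blocks are the scopes of the children that branch off at product nodes on the path to $g$, including $g$ itself, together with $\mathrm{sc}(g)$ if $g$ is a leaf. The probed edges form a matching, and each joins two different blocks. If there are $k$ of them, then $2k+1\ge r$.

Assign each block to $A$ or $B$ by a fair coin. In expectation $k/2$ of these edges cross, so some assignment has at least $(r-1)/4$ crossing. Hence $\rho(P,Q_g)^2\le\gamma$, and
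$$\rho(P,Q)\le\sum_g\sqrt{w_g}\,\rho(P,Q_g)\le\sqrt{s\gamma}.\qquad∎$$

### A.3 General Circuits

When subcircuits are reused, a node no longer determines the path leading to it. We therefore attach short lists to individual nodes and extract a tree decomposition.

**Proposition A.6.** For the hard model $P$ and any circuit $Q$ of size $s$,
$$1-\mathrm{TV}(P,Q)\le2|E|/b+s\,(2dL/m)^{\mathrm{tw}(G)+1}.$$

*Proof.* Call a measure on $[m]$ *spread* if no point carries more than a $1/L$ fraction of its mass. Sums of spread measures are spread. Every measure $\nu$ can be written as $\nu'+\nu''$, with $\nu'$ spread and $\nu''$ supported on fewer than $L$ points. To see this, repeatedly choose $L$ points of the support and subtract their smallest mass from all of them.

**Short lists.** For each vertex $v$, send a signal from its leaf outward through the parse tree. The signal *arrives* at its own leaf. It arrives at another visited node if it is *alive* at the neighbor of that node in the direction of the leaf. Put
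$$\nu_{g,v}(a)=\Pr(\text{the signal of }v\text{ arrives at }g,\ Y_v=a),$$
and decompose this measure as above. When the signal arrives at $g$ and $Y_v=a$, *kill* it there with probability $\nu'_{g,v}(a)/\nu_{g,v}(a)$, using a fresh coin. Otherwise it is alive at $g$. At a visited node where it is not alive, it is *dead*.

This definition is not circular. First process the nodes whose scope contains $v$ from the bottom up, and then process the others from the top down.

The signal is alive at its own leaf, where $\nu_{g,v}$ has at most one support point. The nodes where it is alive form a subtree. If it is alive at $g$, then almost surely $Y_v$ lies in $H_{g,v}=\operatorname{supp}\nu''_{g,v}$, a fixed set of fewer than $L$ values.

**Dead signals have spread values.** Given that the signal of $v$ is killed at $g'$, the law of $Y_v$ is proportional to $\nu'_{g',v}$, so it is spread.

The signal is dead at $g$ exactly when it is killed at some node $g'$ on the path from its leaf to $g$, and this node is unique. Suppose $g'\ne g$. Being killed at $g'$, and the value of $Y_v$, depend only on $v$'s side of $g'$ and on $v$'s coins. That $g'$ lies on the path to $g$ means that $g$ belongs to another side of $g'$. By Lemma A.1, this further condition does not change the law of $Y_v$. Summing over $g'$ shows that $Y_v$ is spread given that its signal is dead at $g$.

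**Signals of adjacent vertices meet.** Fix an edge $uv$. For a non-leaf node $g$ that has $u$ and $v$ on different sides, let $\mathcal B_g$ be the event that the signal of $u$ is killed at $g$ and the signal of $v$ is dead at $g$.

Given $\mathcal B_g$, the symbols $X_u$ and $X_v$ are independent by Lemma A.1, and all values of $Y_u$ and $Y_v$ are light. By Lemma A.2, the check holds with conditional probability at most $2/b$. The events $\mathcal B_g$ are disjoint, since the signal of $u$ is killed at most once on the path between the two leaves. Summing over edges, the probability that $X$ is valid and some $\mathcal B_g$ occurs is at most $2|E|/b$.

Suppose no such event occurs, and follow the path from the leaf of $u$ to the leaf of $v$. Either the signal of $u$ arrives at the leaf of $v$, or it is killed at a node where the signal of $v$ is alive. In both cases some wire has $u$ alive at one end and $v$ alive at the other.

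**The tree decomposition.** Give each node of the parse tree the bag of vertices whose signals are alive there. Subdivide each wire, and give the new node the union of its two neighbors' bags. Every vertex occupies a nonempty connected set of bags, and every edge lies in a bag. So this is a tree decomposition of $G$, and the bag of some wire has at least $\mathrm{tw}(G)+1$ vertices.

Let $R$ be the set of assignments for which, at some wire $gg'$ of the circuit, at least $\mathrm{tw}(G)+1$ vertices satisfy $Y_v\in H_{g,v}\cup H_{g',v}$. We have shown that $\Pr(X\text{ is valid and }X\notin R)\le2|E|/b$. A union bound gives $P(R)\le s(2dL/m)^{\mathrm{tw}(G)+1}$, and (2) completes the proof. ∎

### A.4 Proofs of the Main Theorems

*Proof of Proposition 3.1.* We show by induction on $\Delta$ that, whenever $\tau_\Delta(G)$ is finite, each variable needs at most $q^{\tau_\Delta(G)}$ leaves. A single variable is a sum of $q$ leaves.

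For $\Delta\ge1$, let $S$ attain the minimum in Definition 3.1. Given any $x_S$ of positive probability, the components of $G-S$ are independent, and each is Markov to its induced graph. Take a sum over $x_S$ of the product of the leaves $(v,x_v)$, $v\in S$, and the circuits for these conditional laws. This gives the claimed number of leaves. After contracting nodes with one child, the size is at most twice the number of leaves. ∎

*Proof of Theorem 3.2.* The claim is trivial if $\eta\ge1/10$, so assume $\eta<1/10$. Write $\kappa=\kappa(G)$, and take the hard model with
$$b=\lceil2\cdot12^{1/\eta}\rceil,\qquad m=\lfloor q/b^\kappa\rfloor.$$
We have $\ln b\le2.6/\eta$ and $\kappa/\eta=\eta\ln q$, so $b\le b^\kappa\le q^{2.6\eta}$. Also $\ln q>100$, which gives $q^\eta\ge e^{\sqrt{\ln q}}\ge16\ln q\ge12$. Since $m\ge q^{1-2.6\eta}/2$ and $L\le8b\ln q$,
$$m/L\ge q^{1-6.2\eta}>1.$$

Apply Proposition A.4 with $t=\lfloor\eta r\rfloor$. Then $(2/b)^{t+1}\le12^{-r}$, so
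$$2^{-r}\le4^{-r}+3^rs\,(L/m)^{(1-2\eta)r}.$$
As $2^{-r}-4^{-r}\ge4^{-r}$, we obtain
$$s\ge12^{-r}q^{(1-6.2\eta)(1-2\eta)r}\ge q^{(1-10\eta)r}.\qquad∎$$

*Proof of Theorem 3.3.* Take $b=\lceil4\cdot3^d/\delta\rceil$ and $m=\lfloor q/b^{\kappa(G)}\rfloor$. Then $m/L=\Omega(q/\ln q)$, with a constant depending only on $G$ and $\delta$. Since $r\le d$ and $|E|\le3^d$, both $3^r\cdot2/b$ and $2|E|/b$ are at most $\delta/2$. The two claims follow from Proposition A.6 and from Proposition A.4 with $t=0$. ∎

*Proof of Theorem 3.4.* We verify the hypothesis of Lemma A.5. Let $(A,B)$ be crossed by a matching of at least $(r-1)/4$ edges, and let $\mu=\mu_A\otimes\mu_B$. Degrees are at most $\lambda/\alpha$. A greedy choice therefore gives a submatching of $k\ge(r-1)\alpha/(8\lambda)$ edges, no two of which are joined by an edge of $G$.

Condition on all spins outside this submatching. Then $P$ becomes a product of $k$ two-spin distributions $P_e$, while $\mu$ remains a product across $(A,B)$. Let $M_e$ be the $2\times2$ matrix with entries $\sqrt{P_e(a,a')}$, with rows indexed by the spin in $A$. The conditional affinity is $\xi^\top(\bigotimes_eM_e)\,\zeta$ for two unit vectors $\xi,\zeta$. It is thus at most $\prod_e\|M_e\|_{\mathrm{op}}$.

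Every conditional probability of one spin is at least $e^{-2\lambda}/2$, so every entry of $P_e$ is at least $e^{-4\lambda}/4$. The two products in the determinant of $M_e$ have ratio $e^{2J_e}$. Hence
$$|\det M_e|\ge\tfrac14e^{-4\lambda}(e^{2\alpha}-1)\ge\tfrac12\alpha e^{-4\lambda}.$$
The squared singular values of $M_e$ sum to $1$, so
$$\|M_e\|_{\mathrm{op}}^2\le1-(\det M_e)^2\le\exp(-\alpha^2e^{-8\lambda}/4).$$

By Cauchy–Schwarz, $\rho(P,\mu)$ is at most the largest conditional affinity. Therefore $\rho(P,\mu)^2\le e^{-c(r-1)}$, and Lemma A.5 applies. ∎

## B Proofs on Treedepth and the Examples

*Proof of Lemma 4.1.* For (a), use induction on $\Delta$. The case $\Delta=0$ is clear. For the step, restrict an optimal $S$ to $G'$, and note that each component of $G'-S$ is a subgraph of a component of $G-S$.

For (b), each component of $G-S$ lies in one set $A_i\setminus S$, so (a) applies.

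For (c), the inequality follows by induction from $\mathrm{td}(G)\le|S|+\mathrm{td}(G-S)$. For equality, use induction on $|V|$, the case $|V|\le1$ being clear. Take $S=\emptyset$ if $G$ is disconnected, and take $S$ to be a vertex attaining the treedepth otherwise. In either case every component of $G-S$ has fewer vertices than $G$. ∎

*Proof of Corollary 4.3.* The grid has treewidth at most $k$, so (1) gives a circuit of size $O(d2^k)=O(d^2)$. By Theorem 3.4 with $\alpha=|\beta|$ and $\lambda=4|\beta|$, it suffices to show that the treedepth is at least $k(k-1)/2$, which is $\Omega(\log^2d)$.

Let $I$ be a block of $k2^j$ consecutive columns, and let $S\subseteq I$ have at most $k-1$ vertices. Some row and some column of $I$ avoid $S$. So all rows that avoid $S$ lie in one component $K(I,S)$ of $I-S$. We claim that
$$|S|\le(k-1)/2\quad\Longrightarrow\quad\mathrm{td}(K(I,S))\ge j(k-1)/2.$$

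This is trivial for $j=0$. For $j\ge1$, while $|S|<k-1$, add to $S$ a vertex whose deletion lowers the treedepth of the connected graph $K(I,S)$. The new $K(I,S)$ is contained in the old one minus that vertex. So the treedepth falls by at least $(k-1)/2$ in total.

At the end, one half $I'$ of $I$ contains at most $(k-1)/2$ vertices of $S$. The graph $K(I',S\cap I')$ is connected, avoids $S$, and contains half of a row of $I$ that avoids $S$. It therefore lies in $K(I,S)$, and induction proves the claim. Take $j=k$ and $S=\emptyset$. ∎

*Proof of Corollary 4.4.* Let $T_\Delta$ be the complete $N$-ary tree with $\Delta+1$ levels. Draw independent uniform bits $Y_v$, and set $X_v=(Y_v,Y_{\mathrm{parent}(v)})$, with second bit $0$ at the root. This is a pairwise model $P$ on $T_\Delta$. Deleting the root of each component in each round gives $\tau_\Delta(T_\Delta)\le\Delta+1$, so Proposition 3.1 gives the upper bound.

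Next, $\tau_{\Delta-1}(T_\Delta)\ge N$. This holds for $\Delta=1$ because $\tau_0(T_1)=\infty$. For larger $\Delta$, deleting fewer than $N$ vertices leaves a copy of $T_{\Delta-1}$ intact, so induction and Lemma 4.1(a) apply.

Suppose a matching of $k$ edges crosses $(A,B)$. The bits of its $k$ distinct parents can be read from $X_A$ and also from $X_B$. Under $P$, the two readings are equal and uniform on $\{0,1\}^k$. Under $\mu_A\otimes\mu_B$, they are independent. By Cauchy–Schwarz, these two laws of the readings have affinity at most $2^{-k/2}$. Applying a function cannot decrease affinity, so $\rho(P,\mu_A\otimes\mu_B)^2\le2^{-k}$. By Lemma A.5, a tree circuit of product depth at most $\Delta-1$ and error at most $1/2$ has size at least $2^{(N-9)/4}$.

Finally, take a general circuit of size $s$ and product depth at most $\Delta-1$. Rewrite each sum node as a direct mixture of product nodes and leaves. Every path now has at most $2\Delta-1$ internal nodes, each with at most $s$ children. Unfolding gives a tree circuit of size at most $s^{2\Delta}$ with no greater product depth. Hence $s^{2\Delta}\ge2^{(N-9)/4}$. ∎

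*Proof of Proposition 4.5.* For the upper bound, use one node for the uniform law of nested strings on each interval of even length. It sums over the kind of the first bracket and the position of its partner. Each term is a product of two leaves and at most two shorter intervals. The total size is $O(d^3)$.

For the lower bound, make all products binary, which at most doubles the size. Expand the circuit from the root, following every child at a sum node and the child of larger scope at a product node. This writes $F$ as a sum of at most $2s$ terms, each a product along a root-to-leaf path.

Along such a path the scope shrinks by at most half at each step. Cut the path where the scope first has size at most $d/4^j$, for $j=1,\dots,K$, where $K=\lfloor\frac12\log_4d\rfloor$. The term then factorizes over $K$ disjoint blocks, each of size at least $\sqrt d$, and one remaining block.

Let $\pi\in\{\pm1\}^d$ record which brackets open and which close. Under $P$, it is uniform on the correctly nested sign patterns, which form an $\Omega(d^{-3/2})$ fraction of all patterns. For independent uniform signs, a given block has sum at most $d^{1/8}$ in absolute value with probability $O(d^{-1/8})$, independently across blocks. Hence, except with $P$-probability
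$$2s\cdot O(d^{3/2})\cdot\big(O(d^{-1/8})\big)^K=s\,d^{-\Omega(\log d)},$$
every term has a block whose signs sum to more than $d^{1/8}$ in absolute value.

Fix such a $\pi$, and let $M=2^{d/2}$. View the restrictions of $P$ and $F$ to this pattern as $M\times M$ matrices, with rows indexed by the kinds of the opening brackets and columns by the kinds of the closing brackets. The restriction of $P$ is $P(\pi)/M$ times a permutation matrix. A block with $i$ opening and $j$ closing positions contributes a Kronecker factor of rank at most $2^{\min(i,j)}$. So the restriction of $F$ has rank at most $2sM\,2^{-d^{1/8}/2}$.

The entrywise $\ell^1$ norm dominates the nuclear norm. By the Eckart–Young–Mirsky theorem, the $\ell^1$ error on this pattern is therefore at least $P(\pi)\big(1-2s\,2^{-d^{1/8}/2}\big)$. Summing over these patterns proves the claim. ∎
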